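\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}_2}
\newcommand{\PP}{\mathcal{P}_2}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Ls}{L_{\rm sum}}
\newcommand{\gw}{\nabla_{\mathbb W}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{Random Coordinate Methods for Nonsmooth Free Energies on the Wasserstein Space}}
\author{Claude}
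\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Li proved convergence rates for Random Wasserstein Coordinate Descent (RWCD) and for its proximal-gradient variant (RWCP). Their theory requires every term of the objective to be coordinate-wise smooth. In the convex and Polyak--{\L}ojasiewicz (PL) regimes, this confines it to problems whose infimum is already reached over Dirac masses. We remove the smoothness requirement for a class of internal energies that contains the entropy and all porous medium energies. These regularizers are neither continuous nor separable. Nevertheless, RWCP converges in the non-convex, convex, strongly convex and PL regimes, and the sum $\Ls$ of the coordinate smoothness constants is corrected only by an explicit additive term. A momentum variant converges at rate $O(1/k^2)$, and with square-root dependence on the condition number under strong convexity. For porous medium energies, our one-step contraction rate for RWCP is sharp up to an absolute constant. Our PL result uses a lower curvature bound on the smooth term, and we show that the PL estimate of the smooth theory is false for the entropy without it.
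\end{abstract}

\section{Introduction}

Equilibria of diffusing populations, Bayesian posteriors and mean-field limits of noisy training all minimize a free energy. The problem has the form
\begin{equation}\label{eq:problem}
\min_{\mu\in\PP(\R^d)}E[\mu]:=G[\mu]+\Psi[\mu].
\end{equation}
Here $G$ collects smooth terms, such as potentials and interactions. The internal energy $\Psi$ depends on the density $\rho$ of $\mu$ and keeps the mass spread out. The basic examples are $\int\rho\log\rho$ and $\int\rho^{1+q}$.

Xu and Li \cite{XL26} proposed to minimize composite energies by transporting mass along one randomly chosen axis at a time. Suppose $G$ and $\Psi$ have smoothness constants $L_i$ and $H_i$ along the $i$-th axis, with sums $\Ls$ and $H_{\rm sum}$. Under $m$-strong convexity, their method RWCP reaches accuracy $\epsilon$ in
\[
O\Big(\frac{\Ls+H_{\rm sum}}{m}\log\frac1\epsilon\Big)
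\]
iterations. They prove analogous bounds in the other regimes. An internal energy is infinite on a dense subset of $\PP(\R^d)$, so it has no finite $H_i$ and none of these bounds applies. The restriction matters: under the convex or PL hypotheses of \cite{XL26}, the problem can be solved with a single particle (Proposition~\ref{prop:dirac}).

Euclidean experience suggests that the restriction is needed. Coordinate methods tolerate a nonsmooth regularizer that is a sum of functions of one variable \cite{RT14}. Otherwise they can stall. For example, no single-coordinate move decreases $\frac12|x|^2+2|x_1-x_2|$ at $(1,1)$.

We show that a large class of internal energies behaves like the separable class at a suitable scale. Let $\Id+v$ be the optimal map from $\mu$ to $\nu$. We prove that
\begin{equation}\label{eq:intro_split}
\sum_{i=1}^d\frac{\Psi[(\Id+tv_ie_i)_\#\mu]-\Psi[\mu]}{t}\le\Psi[\nu]-\Psi[\mu],\qquad 0<t\le\frac1\tau .
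\end{equation}
The number $\tau$ does not depend on $\mu$, on $\nu$, or on a prefactor of $\Psi$. It is $1$ for the entropy and $4(1+qd)$ for $\int\rho^{1+q}$. No regularity of the densities is needed. This inequality takes over the role of the constants $H_i$.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Convergence without smoothness.} Theorem~\ref{thm:main} gives rates for RWCP on \eqref{eq:problem} in all regimes of \cite{XL26}. The subproblem is unchanged, and only its parameters differ. Under strong convexity the complexity is $O((\Ls/m+\tau d)\log\frac1\epsilon)$. In the convex case no bounded sublevel set is assumed.
\item \textbf{Acceleration.} Theorem~\ref{thm:acc} improves the convex rate to $O(1/k^2)$ and the strongly convex complexity to $O((\sqrt{\tau d\Ls/m}+\tau d)\log\frac1\epsilon)$, for the same internal energies.
\item \textbf{Sharpness.} Section~\ref{sec:examples} shows that both terms of $\Ls/m+\tau d$ are needed in the one-step rate. It also shows that, once the entropy is present, no one-step contraction rate $c\,m/\Ls$ with an absolute $c>0$ follows from the PL condition.
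\end{itemize}
Table~\ref{tab} lists the bounds. As in \cite{XL26}, we count iterations and assume that subproblems are solved exactly.

\begin{table}[htb]
\centering\small
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.6}
\caption{Iteration counts up to absolute constants. The last two columns omit the factor $\log(\Delta/\epsilon)$, where $\Delta$ is the initial gap. $R_0$ is a sublevel set radius. $W_0$ and $R$ are the Wasserstein and Knothe--Rosenblatt distances from $\mu_0$ to a minimizer. Our non-convex bound is for the decrement $\DD_\Lambda$ of Definition~\ref{def:decrement}. Our PL bound requires that $\Lambda\ge m$ and that $G$ be $(-\Lambda)$-geodesically convex.}\label{tab}
\begin{tabular}{llcccc}
\toprule
Result & $\Psi$ & Non-convex & Convex & Strongly convex & PL\\
\midrule
\cite{XL26} & smooth & $\frac{(\Ls+H_{\rm sum})\Delta}{\epsilon}$ & $\frac{(\Ls+H_{\rm sum})R_0^2}{\epsilon}$ & $\frac{\Ls+H_{\rm sum}}{m}$ & $\frac{\Ls+H_{\rm sum}}{m}$\\
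Thm.~\ref{thm:main} & internal & $\frac{(\Ls+\tau d\Lambda)\Delta}{\epsilon}$ & $\frac{\Ls W_0^2+\tau d\Delta}{\epsilon}$ & $\frac{\Ls}{m}+\tau d$ & $\frac{\Ls+\tau d\Lambda}{m}$\\
Thm.~\ref{thm:acc} & internal & -- & $\sqrt{\frac{\tau d(\Ls R^2+\tau d\Delta)}{\epsilon}}$ & $\sqrt{\frac{\tau d\Ls}{m}}+\tau d$ & --\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:prelim} recalls the smooth theory and states \eqref{eq:intro_split} precisely. Sections~\ref{sec:rwcp} and~\ref{sec:acc} treat the two algorithms, deriving each theorem from a descent lemma. Section~\ref{sec:examples} contains the lower bounds. The appendices prove the descent lemmas and the auxiliary results.

\subsection{Related Work}
\begin{itemize}
\item \textbf{Optimization on Wasserstein space.} Internal energies are usually handled by a $d$-dimensional proximal step \cite{JKO98,SKL20}. Full-gradient acceleration through a Hilbert space lift is developed in \cite{TLG26} for smooth objectives and in \cite{UFFFI26,NNPFKL26} for composite ones. We use such a lift in Section~\ref{sec:acc}, but our proximal steps act on one coordinate.

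\item \textbf{Coordinate descent in Euclidean space.} The smooth theory is due to Nesterov \cite{N12}. Separable regularizers are treated in \cite{RT14,LX15}, and smooth inseparable ones in \cite{CN23}. Our averaging argument follows \cite{RT14,LX15}. Our momentum scheme and its Lyapunov function adapt those of \cite{FR15,QR16}, where separability is assumed.

\item \textbf{Coordinate methods for measures.} Yao, Chen and Yang \cite{YCY24} work on products of Wasserstein spaces, with one internal energy for each factor. Apart from \cite{XL26}, the closest work is the analysis of the Gibbs sampler for log-concave targets by Ascolani, Lavenant and Zanella \cite{ALZ24}. Power \cite{P26} extends it to non-uniform scans and obtains the factor $1-m/\Ls$. These two papers prove the entropy case of \eqref{eq:intro_split} along triangular maps. We take from them the idea of comparing a transport map with its one-coordinate parts, and for the entropy with a strongly convex potential our argument is close to theirs. They use the fact that the entropy is exactly additive along triangular maps, which fails for nonlinear diffusion. Lemma~\ref{lem:scalar} is the new estimate that replaces it. Conductance bounds for the Gibbs sampler under functional inequalities appear in \cite{GDK25}. Determinant inequalities for optimal maps, which we also use, are a standard tool for entropy inequalities; see, e.g., \cite{C19}.
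\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We write $\Pi_o(\mu,\nu)$ for the set of $\W$-optimal couplings, and $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. For a scalar function $s\in L^2(\mu)$, the corresponding move along the $i$-th axis produces
\[
\mu^{i,s}:=(\Id+se_i)_\#\mu .
\]
It preserves the joint law of the remaining coordinates $x_{-i}$. Throughout, $E_*=\inf E$ and $\Delta=E[\mu_0]-E_*$.

\subsection{Review of RWCD and RWCP for Smooth Energies}

A functional $G:\PP(\R^d)\to\R$ is \emph{differentiable} if at each $\mu$ there is a field $\gw G[\mu]$ in the $L^2(\mu)$-closure of $\nabla C_c^\infty$ such that
\[
G[\nu]-G[\mu]-\int\gw G[\mu](x)\cdot(y-x)\,d\pi(x,y)=o(\W(\mu,\nu)),\qquad\pi\in\Pi_o(\mu,\nu).
\]
For $m\in\R$, it is \emph{$m$-geodesically convex} if the left side is always at least $\frac m2\W^2(\mu,\nu)$. Let $g_i[\mu]$ be the $i$-th component of $\gw G[\mu]$. Following \cite{XL26}, $G$ is \emph{$L_i$-smooth along coordinate $i$} if
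\[
\|g_i[\mu^{i,s}]\circ(\Id+se_i)-g_i[\mu]\|_\mu\le L_i\|s\|_\mu\qquad\text{for all }\mu,s.
\]
We use only the following consequence \cite[Proposition 7]{XL26}:
\begin{equation}\label{eq:smooth}
G[\mu^{i,s}]\le G[\mu]+\langle g_i[\mu],s\rangle_\mu+\frac{L_i}{2}\|s\|_\mu^2 .
\end{equation}

An RWCP step draws $i$ with probability $p_i$ and replaces $\mu$ by $\mu^{i,s}$, where $s$ minimizes
\begin{equation}\label{eq:sub}
J_i(s):=\langle g_i[\mu],s\rangle_\mu+\frac{\eta_i}{2}\|s\|_\mu^2+\Psi[\mu^{i,s}]-\Psi[\mu]
\end{equation}
over $L^2(\mu)$. RWCD is the case $\Psi=0$, $\eta_i=L_i$. Theorems 12 and 14 of \cite{XL26} give the bounds
\[
\frac{C\Delta}{k},\qquad\frac{CR_0^2}{k},\qquad\Big(1-\frac{2m}{C}\Big)^k\Delta .
\]
The first is for the smallest squared gradient norm. The second is for the energy gap under convexity, and the third is for the gap under strong convexity or PL. The constant is $C=2\Ls$ for RWCD and $C=8\sum_i(L_i+\sqrt{L_i^2+H_i^2})$ for RWCP.

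\begin{proposition}[Scope of the smooth theory]\label{prop:dirac}
Let $E$ be differentiable, coordinate-wise smooth, and either geodesically convex or PL. Then $E_*=\inf_{x\in\R^d}E[\delta_x]$.
\end{proposition}
\begin{proof}
The convex case is Jensen's inequality. Indeed, if $\bar x$ is the mean of $\mu$, the linear term in the convexity inequality at $\delta_{\bar x}$ vanishes, so $E[\mu]\ge E[\delta_{\bar x}]$. In the PL case, start RWCD for $E$ at a Dirac mass. All iterates are Dirac masses, and their expected energy tends to $E_*$ by the third bound above.
\end{proof}

\subsection{Internal Energies and Coordinate Moves}

\begin{definition}[Admissible internal energy]
Let $q\ge0$, and let $\psi\in C^2(\R)$ satisfy
\begin{equation}\label{eq:psi}
\psi'>0,\qquad0\le\psi''\le q\psi' .
\end{equation}
The associated \emph{$q$-admissible internal energy} is $\Psi[\mu]=\int\psi(\log\rho)\,d\mu$ if $\mu=\rho\,dx$, and $\Psi[\mu]=+\infty$ otherwise. We set
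\[
\tau:=1\ \text{ if }q=0,\qquad\tau:=4(1+qd)\ \text{ if }q>0 .
\]
\end{definition}

In terms of the pressure $P(r)=r\psi'(\log r)$, condition \eqref{eq:psi} reads $0<P\le rP'\le(1+q)P$. The entropy is $0$-admissible, $\int\rho^{1+q}$ is $q$-admissible for $q>0$, and $\int\rho\log(1+\rho)$ is $1$-admissible. A positive combination is admissible with the largest of the exponents.

The integrand $r\psi(\log r)$ is convex, superlinear, and bounded below by $\psi(0)r+\psi'(0)r\log r$. Hence its negative part is integrable for every density in $\PP(\R^d)$, and $\Psi$ is $\W$-lower semicontinuous \cite[Section 9.3]{AGS08}.

\begin{assumption}\label{asp}
$G$ is differentiable and satisfies \eqref{eq:smooth} with constants $L_i>0$. Either $\Psi$ is $q$-admissible, or $\Psi\equiv0$, in which case we put $\tau:=0$. Moreover $E_*>-\infty$ and $E[\mu_0]<\infty$.
\end{assumption}

For absolutely continuous $\mu$, let $\mathcal M_i(\mu)$ consist of those $s\in L^2(\mu)$ for which $x_i+s(x)$ agrees $\mu$-a.e.\ with a Borel function $\R^d\to[-\infty,\infty]$ that is nondecreasing in $x_i$.

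\begin{proposition}[Well-posedness]\label{prop:wellposed}
Let Assumption~\ref{asp} hold with $\Psi\not\equiv0$. Let $\Psi[\mu]<\infty$ and $\eta_i\ge L_i$. Then $\mathcal M_i(\mu)$ is closed and convex, and $s\mapsto\Psi[\mu^{i,s}]$ is convex on it. The minimum of $J_i$ over $L^2(\mu)$ is attained in $\mathcal M_i(\mu)$, and all minimizers produce the same measure $\mu^{i,s}$.
\end{proposition}

\begin{proposition}[Splitting inequality]\label{prop:split}
Let $\Psi$ be $q$-admissible and finite at $\mu$ and $\nu$. Let $\Id+v$ be the optimal map from $\mu$ to $\nu$. For any $t_1,\dots,t_d\in(0,1/\tau]$ we have $t_iv_i\in\mathcal M_i(\mu)$ and
\[
\sum_{i=1}^d\frac{\Psi[\mu^{i,t_iv_i}]-\Psi[\mu]}{t_i}\le\Psi[\nu]-\Psi[\mu].
\]
\end{proposition}

The proofs are in Appendices~\ref{app:wellposed} and~\ref{app:split}.

\subsection{Stationarity and the PL Condition}

For nonsmooth $E$, the gradient norm is replaced by the slope
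\[
|\partial E|[\mu]:=\limsup_{\nu\to\mu}\frac{(E[\mu]-E[\nu])_+}{\W(\mu,\nu)} .
\]
We say that $E$ is \emph{$m$-PL} if $E[\mu]-E_*\le\frac1{2m}|\partial E|^2[\mu]$ whenever $E[\mu]<\infty$. For a relative entropy this is the logarithmic Sobolev inequality. A coordinate step regularizes the density in one direction only, so an iterate may have infinite slope. We therefore use the Wasserstein version of the stationarity measure in \cite{KNS16}.

\begin{definition}[Proximal-gradient decrement]\label{def:decrement}
For $E[\mu]<\infty$ and $\pi\in\Pi_o(\mu,\nu)$, put
\[
\ell(\pi):=\int\gw G[\mu](x)\cdot(y-x)\,d\pi+\Psi[\nu]-\Psi[\mu].
\]
For $\Lambda>0$, the \emph{decrement} is
\[
\DD_\Lambda[\mu]:=-2\Lambda\inf_{\nu,\ \pi\in\Pi_o(\mu,\nu)}\Big\{\ell(\pi)+\frac\Lambda2\W^2(\mu,\nu)\Big\}\ \ge0 .
\]
\end{definition}

\begin{lemma}\label{lem:decrement}
Let Assumption~\ref{asp} hold and let $E[\mu]<\infty$.
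\begin{itemize}
\item[(a)] If $\Psi\equiv0$, then $\DD_\Lambda[\mu]\to\|\gw G[\mu]\|_\mu^2$ as $\Lambda\to\infty$.
\item[(b)] If $G$ is $m$-geodesically convex with $m>0$, then $\DD_m[\mu]\ge2m(E[\mu]-E_*)$.
\item[(c)] If $G$ is $(-\Lambda)$-geodesically convex and $\sigma>\sqrt{2\DD_\Lambda[\mu]}$, then some $\hat\mu$ satisfies $\W(\mu,\hat\mu)\le\sigma/(2\Lambda)$ and $|\partial E|[\hat\mu]\le\sigma$.
\item[(d)] If $G$ is $(-\Lambda)$-geodesically convex and $E$ is $m$-PL with $m\le\Lambda$, then $\DD_\Lambda[\mu]\ge\frac m2(E[\mu]-E_*)$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:decrement}. The curvature hypothesis in (c) and (d) holds, for instance, when $G$ is $\Lambda$-smooth.

\section{RWCP with a Nonsmooth Internal Energy}\label{sec:rwcp}

Fix $\Lambda>0$ and choose
\begin{equation}\label{eq:param}
\eta_i:=\max\{L_i,\tau\Lambda\},\qquad\CC_\Lambda:=\sum_{i=1}^d\eta_i\le\Ls+\tau d\Lambda,\qquad p_i:=\frac{\eta_i}{\CC_\Lambda}.
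\end{equation}
Since the law of $x_{-i}$ is fixed, \eqref{eq:sub} decouples into one-dimensional problems on the lines parallel to $e_i$.

\begin{algorithm}[htb]
\caption{RWCP for free energies}\label{alg:rwcp}
\begin{algorithmic}[1]
\State \textbf{Input:} $\mu_0$ and $\Lambda>0$. Define $\eta_i$ and $p_i$ by \eqref{eq:param}.
\For{$k=0,1,\dots$}
\State Draw $i_k\sim p$, independently of the past.
\State Let $s_k$ minimize \eqref{eq:sub} with $\mu=\mu_k$ and $i=i_k$.
\State Put $\mu_{k+1}=(\Id+s_ke_{i_k})_\#\mu_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of RWCP]\label{thm:main}
Under Assumption~\ref{asp}, Algorithm~\ref{alg:rwcp} never increases the energy, and the following bounds hold for $k\ge1$.
\begin{itemize}
\item \textbf{Non-convex:} For every $\Lambda>0$,
\[
\EE\Big[\min_{0\le j<k}\DD_\Lambda[\mu_j]\Big]\le\frac{2\CC_\Lambda\Delta}{k}.
\]
\item \textbf{Geodesically convex:} Let $G$ be $0$-geodesically convex and let $\mu_*$ minimize $E$. If $\Lambda\le\min_i\eta_i$, which is automatic for $\Psi\not\equiv0$, then
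\[
\EE\big[E[\mu_k]-E_*\big]\le\frac{\CC_\Lambda}{\CC_\Lambda+k\Lambda}\Big(\Delta+\frac\Lambda2\W^2(\mu_0,\mu_*)\Big).
\]
For $\Psi\not\equiv0$ and $\Lambda=\Ls/(\tau d)$, this is at most $(\Ls\W^2(\mu_0,\mu_*)+2\tau d\Delta)/k$.
\item \textbf{$m$-strongly convex:} If $G$ is $m$-geodesically convex with $m>0$, and $\Lambda=m$, then
\[
\EE\big[E[\mu_k]-E_*\big]\le\Big(1-\frac{m}{\CC_m}\Big)^k\Delta .
\]
\item \textbf{$m$-PL:} If $E$ is $m$-PL, $\Lambda\ge m$, and $G$ is $(-\Lambda)$-geodesically convex, then
\[
\EE\big[E[\mu_k]-E_*\big]\le\Big(1-\frac{m}{4\CC_\Lambda}\Big)^k\Delta .
\]
\end{itemize}
\end{theorem}

If $L_i\ge\tau m$ for all $i$, the strongly convex factor is $1-m/\Ls$, exactly the factor of RWCD with no regularizer. This is always so for the entropy, because testing with translations gives $m\le L_i$. A further regularizer with finite constants $H_i$ can be absorbed into $G$, which replaces $L_i$ by $L_i+H_i$.

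The theorem follows from the next lemma, proved in Appendix~\ref{app:descent}.

\begin{lemma}[Descent lemma for RWCP]\label{lem:descent}
Under Assumption~\ref{asp}, we have $E[\mu_{k+1}]\le E[\mu_k]$ and
\begin{equation}\label{eq:descent}
\EE\big[E[\mu_{k+1}]\mid\mu_k\big]\le E[\mu_k]-\frac{\DD_\Lambda[\mu_k]}{2\CC_\Lambda}.
\end{equation}
If also $G$ is $0$-geodesically convex and $\Lambda\le\min_i\eta_i$, then for every $\nu$ of finite energy,
\begin{equation}\label{eq:evi}
\EE\Big[E[\mu_{k+1}]+\frac\Lambda2\W^2(\mu_{k+1},\nu)\Bigm|\mu_k\Big]\le E[\mu_k]+\frac\Lambda2\W^2(\mu_k,\nu)-\frac{\Lambda}{\CC_\Lambda}\big(E[\mu_k]-E[\nu]\big).
\end{equation}
\end{lemma}

For $\Psi\equiv0$, the algorithm is RWCD and $\CC_\Lambda=\Ls$ for every $\Lambda$. By Lemma~\ref{lem:decrement}(a), letting $\Lambda\to\infty$ in \eqref{eq:descent} recovers the descent lemma behind \cite[Theorem 12]{XL26}, with the same constant.

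\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\phi_k=\EE[E[\mu_k]-E_*]$. This sequence is nonincreasing.
\begin{itemize}
\item \textbf{Non-convex case.} Summing \eqref{eq:descent} gives $\sum_{j<k}\EE\,\DD_\Lambda[\mu_j]\le2\CC_\Lambda\Delta$, and a minimum is at most an average.
\item \textbf{Convex case.} Summing \eqref{eq:evi} with $\nu=\mu_*$ gives
\[
\Big(1+\frac{k\Lambda}{\CC_\Lambda}\Big)\phi_k\le\phi_k+\frac{\Lambda}{\CC_\Lambda}\sum_{j<k}\phi_j\le\Delta+\frac\Lambda2\W^2(\mu_0,\mu_*).
\]
For $\Lambda=\Ls/(\tau d)$, use $\CC_\Lambda\le2\Ls$.
\item \textbf{Strongly convex and PL cases.} Insert Lemma~\ref{lem:decrement}(b) or (d) into \eqref{eq:descent}. This gives $\phi_{k+1}\le(1-m/\CC_m)\phi_k$ or $\phi_{k+1}\le(1-m/(4\CC_\Lambda))\phi_k$, respectively.\qedhere
\end{itemize}
\end{proof}

\section{Accelerated RWCP}\label{sec:acc}

Momentum requires convex combinations of iterates. We therefore need a convex set of maps on which $\Psi$ is convex and whose components can be changed independently. Increasing triangular maps have both properties.

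In this section, norms, inner products and laws refer to Lebesgue measure on $(0,1)^d$. Let $\TT_i$ be the closed convex cone of square-integrable functions of $(u_1,\dots,u_i)$ that have a version nondecreasing in $u_i$. Put $\TT=\TT_1\times\dots\times\TT_d$. Every $\mu\in\PP(\R^d)$ is the law of an element of $\TT$, namely its Knothe--Rosenblatt map, whose components are the successive conditional quantile functions of $\mu$. Write $\hat G(Z)=G[\Law Z]$ and $\hat\Psi(Z)=\Psi[\Law Z]$.

We use two known facts about a differentiable $G$. The lift $\hat G$ is Fr\'echet differentiable on $L^2$, with gradient $\gw G[\Law Z]\circ Z$ \cite{GT19}. If $G$ is $m$-geodesically convex, then $\hat G-\frac m2\|\cdot\|^2$ is convex on $L^2$ \cite[Theorems 1.1 and 1.2]{Par23}. For $\hat\Psi$ we have the following counterpart of Propositions~\ref{prop:wellposed} and~\ref{prop:split}, proved in Appendix~\ref{app:split}.

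\begin{proposition}[Triangular splitting]\label{prop:tri}
Let $\Psi$ be $q$-admissible. Then $\hat\Psi$ is convex and lower semicontinuous on $\TT$. Suppose it is finite at $Z\in\TT$ and at $Z+v\in\TT$. Then $Z$ is injective on a set of full measure, and for $t_i\in(0,1/\tau]$,
\[
\sum_{i=1}^d\frac{\hat\Psi(Z+t_iv_ie_i)-\hat\Psi(Z)}{t_i}\le\hat\Psi(Z+v)-\hat\Psi(Z).
\]
\end{proposition}

Each iteration of Algorithm~\ref{alg:acc} uses one component of $\gw G$ and one convex subproblem in a single component of the map. The extrapolation weight $\beta_k$ does not depend on the sampled coordinate. This keeps $X_k$ in the convex hull of $Z_0,\dots,Z_k$, which we need because $\hat\Psi$ is not separable.

\begin{algorithm}[htb]
\caption{Accelerated RWCP}\label{alg:acc}
\begin{algorithmic}[1]
\State \textbf{Input:} $X_0=Z_0\in\TT$ with law $\mu_0$.
\State Take $\Lambda=\Ls/(\tau d)$ in \eqref{eq:param}, and put $\theta=\Lambda/\CC_\Lambda$.
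\For{$k=0,1,\dots$}
\State Put $\beta_k=2/(2+k\theta)$, $\theta_k=\theta\beta_k$ and $Y_k=(1-\theta_k)X_k+\theta_kZ_k$.
\State Draw $i=i_k\sim p$. Among all $s$ with $Z_k+se_i\in\TT$, let $s_k$ minimize
\Statex \hfil$\langle g_i[\Law Y_k]\circ Y_k,s\rangle+\frac{\beta_k\eta_i}{2}\|s\|^2+\hat\Psi(Z_k+se_i)$.\hfil
\State Put $Z_{k+1}=Z_k+s_ke_i$, $X_{k+1}=Y_k+\beta_ks_ke_i$ and $\mu_{k+1}=\Law X_{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The subproblem is proper, lower semicontinuous and strongly convex, so it has a unique solution.

\begin{theorem}[Convergence of accelerated RWCP]\label{thm:acc}
Let Assumption~\ref{asp} hold with $\Psi\not\equiv0$.
\begin{itemize}
\item \textbf{Geodesically convex:} Let $G$ be $0$-geodesically convex. Suppose the law of $Z_*\in\TT$ minimizes $E$, and put $R=\|Z_0-Z_*\|$. Then for $k\ge1$,
\[
\EE\big[E[\mu_k]-E_*\big]\le\frac{8\tau d\,\Ls R^2+16\tau^2d^2\Delta}{k^2}.
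\]
\item \textbf{$m$-strongly convex:} Let $G$ be $m$-geodesically convex with $m>0$. Restart the algorithm from $X_K$ after every
\[
K=\Big\lceil8\sqrt{\tau d\,\Ls/m+\tau^2d^2}\,\Big\rceil
\]
iterations. After $nK$ iterations, the expected gap is at most $4^{-n}\Delta$.
\end{itemize}
\end{theorem}

The radius is controlled by second moments: $R^2\le2\int|x|^2\,d(\mu_0+\mu_*)$, where $\mu_*=\Law Z_*$. The proof rests on the following lemma, proved in Appendix~\ref{app:acc}. We write $\EE_k$ for expectation given $i_0,\dots,i_{k-1}$.

\begin{lemma}[Descent lemma for accelerated RWCP]\label{lem:acc}
In the convex setting of Theorem~\ref{thm:acc}, there are random variables $F_k\ge E[\mu_k]$, determined by $i_0,\dots,i_{k-1}$, such that $F_0=E[\mu_0]$ and
\[
\EE_k\Big[\frac{F_{k+1}-E_*}{\beta_k^2}+\frac\Lambda2\|Z_{k+1}-Z_*\|^2\Big]\le\frac{1-\theta_k}{\beta_k^2}(F_k-E_*)+\frac\Lambda2\|Z_k-Z_*\|^2 .
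\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
For $k\ge1$ we have $(1-\theta_k)\beta_k^{-2}\le(\beta_k^{-1}-\theta/2)^2=\beta_{k-1}^{-2}$. Since $F_k\ge E_*$, the lemma telescopes to
\[
\EE\big[E[\mu_k]-E_*\big]\le\beta_{k-1}^2\Big(\Delta+\frac\Lambda2R^2\Big).
\]
Moreover $1/(2\tau d)\le\theta\le1$, so $\beta_{k-1}\le2/(k\theta)\le4\tau d/k$. This proves the first claim.

If $m>0$, then $\hat G+\hat\Psi$ is lower semicontinuous and $m$-strongly convex on $\TT$. It has a minimizer $Z_*$, whose law minimizes $E$, and $\frac m2R^2\le\Delta$. The first claim then bounds the expected gap after $K$ iterations by
\[
\frac{16(\tau d\,\Ls/m+\tau^2d^2)}{K^2}\,\Delta\le\frac\Delta4 .
\]
The proof of Lemma~\ref{lem:acc} shows that $X_K$ lies in $\TT$ and has finite energy. We can therefore repeat the argument conditionally at each restart.
\end{proof}

\section{Sharpness Examples}\label{sec:examples}

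Let $d\ge2$. The sampling probabilities are now arbitrary but fixed, and the proximal parameters are any numbers $\eta_i\ge L_i$. Examples 2 and 3 apply to every update that preserves the law of $x_{-i}$, including exact coordinate minimization.

\subsection{Example 1: The Term $\Ls/m$}

Take $G[\mu]=\frac m2\int|x|^2d\mu$, which satisfies \eqref{eq:smooth} for any $L_i\ge m$, and any admissible $\Psi$. Let $\bar x(\mu)$ denote the mean. Since $\Psi$ is translation invariant,
\[
E[\mu]\ge E_*+\frac m2|\bar x(\mu)|^2,
\]
with equality at translates of $\mu_*$. Choose $i$ with $p_i/L_i\le1/\Ls$, and let $\mu_0$ be the translate of $\mu_*$ by $e_i$.

Optimality in \eqref{eq:sub} under the addition of constants to $s$ gives $\int(mx_i+\eta_is)\,d\mu=0$. So a step along $e_i$ multiplies $\bar x_i$ by $1-m/\eta_i$, and the other steps leave $\bar x_i$ unchanged. Hence
\begin{equation}\label{eq:ex1}
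\EE\big[E[\mu_k]-E_*\big]\ge\Big(1-\frac{2p_im}{\eta_i}\Big)^k\Delta\ge\Big(1-\frac{2m}{\Ls}\Big)^k\Delta .
\end{equation}

\subsection{Example 2: The Term $\tau d$}

\begin{proposition}\label{prop:sharp}
Let $G$ be as in Example 1 and let $\Psi=\int\rho^{1+q}$ with $q>0$. With $\CC_m=\sum_i\max\{L_i,\tau m\}$, every choice of $p$ and $\eta_i\ge L_i$ satisfies
\[
\inf_{\mu_0:\,0<\Delta<\infty}\frac{E[\mu_0]-\EE\,E[\mu_1]}{\Delta}\le\min\Big\{\frac{2m}{\Ls},\ \frac{2}{d\,(2+q(d-1))}\Big\}\le\frac{18m}{\CC_m}.
\]
\end{proposition}

Thus no tuning improves the one-step rate $m/\CC_m$ by more than a factor $18$.

\begin{proof}
The first entry of the minimum comes from \eqref{eq:ex1}. For the second, relabel so that $p_1\le1/d$, and put $n=q(d-1)$. Let $\alpha_\delta$ be uniform on $[-\delta/2,\delta/2]$. Let $\zeta_\delta$ be the minimizer over $\PP(\R^{d-1})$, a Barenblatt profile, of
\[
\mathcal F_\delta[\zeta]=\frac m2\int|y|^2d\zeta+\delta^{-q}\int\zeta^{1+q}.
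\]
Call the two terms at the minimizer $A_\delta$ and $B_\delta$. Dilation by $r$ multiplies them by $r^2$ and $r^{-n}$. It follows that $2A_\delta=nB_\delta$, and that $A_\delta+B_\delta=\delta^{-2q/(2+n)}(A_1+B_1)\to\infty$ as $\delta\to0$.

Take $\mu_0=\alpha_\delta\otimes\zeta_\delta$. Any $\mu$ with first marginal $\alpha_\delta$ satisfies
\[
E[\mu]=\frac{m\delta^2}{24}+\int\mathcal F_\delta[\mu(\cdot\mid x_1)]\,d\alpha_\delta(x_1)\ge E[\mu_0].
\]
So moves along $e_2,\dots,e_d$ gain nothing. A move along $e_1$ leaves the contribution $A_\delta$ unchanged, and so gains at most $B_\delta+m\delta^2/24$. The expected relative gain is therefore at most
\[
\frac1d\cdot\frac{B_\delta+m\delta^2/24}{A_\delta+B_\delta+m\delta^2/24-E_*}\longrightarrow\frac{2}{d(2+n)}\qquad(\delta\to0).
\]
The last inequality of the proposition follows from $\CC_m/m\le\Ls/m+8d(2+n)$.
\end{proof}

\subsection{Example 3: Curvature in the PL Regime}

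For smooth energies, the PL condition gives the rate $m/\Ls$ with no curvature hypothesis. This fails once the entropy is added.

\begin{proposition}\label{prop:pl}
Let $d=2$ and $M\ge2$. Consider
\[
V(x)=\frac{|x|^2}{2}-\frac{Mx_1x_2}{(1+|x|^2)^{1/M}},\qquad G[\mu]=\int V\,d\mu,\qquad\Psi[\mu]=\varepsilon\int\rho\log\rho .
\]
Then $G$ is $7$-smooth along both coordinates and $-(M+11)$-geodesically convex. For all sufficiently small $\varepsilon$, there are $m\in(0,1)$ and $\mu_0$ with $0<\Delta<\infty$ such that $E$ is $m$-PL and every single-coordinate move $\mu_1$ of $\mu_0$ satisfies
\[
E[\mu_0]-E[\mu_1]\le51\,\frac{\log(1+M)}{M}\,m\Delta .
\]
\end{proposition}

Here $\Ls=14$ for every $M$, so no bound $(1-cm/\Ls)^k\Delta$ with an absolute $c>0$ can hold. Theorem~\ref{thm:main} gives the rate $m/(8(M+11))$, which is sharp on this example up to a factor $O(\log M)$. The proof is in Appendix~\ref{app:pl}.

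\section{Conclusion}

The coordinate framework of Xu and Li extends to free energies with linear or porous medium diffusion, and it can be accelerated there. The splitting inequality replaces both smoothness and separability of the regularizer.

Several questions remain open. Examples 2 and 3 concern a single step, so they do not exclude better bounds over many steps. The accelerated rate involves $\sqrt{d\Ls}$, and we do not know whether the smaller quantity $\sum_i\sqrt{L_i}$ of smooth Euclidean optimization \cite{AQRY16} is attainable for $q>0$. Finally, fast diffusion energies do not satisfy \eqref{eq:psi} and are not covered.

\appendix

\section{Proofs of the Descent Lemmas}

Both proofs use the same computation.

\begin{lemma}[Averaging]\label{lem:avg}
Let $\eta_i,p_i$ be given by \eqref{eq:param}, let $t_i=\Lambda/\eta_i$, and let $\beta>0$. In a Hilbert space, let $g_i,v_i$ be vectors, and let $\Psi_i$ be convex functions with values in $(-\infty,\infty]$ and $\Psi_i(0)=0$. Suppose $\sum_i\Psi_i(t_iv_i)/t_i\le\delta<\infty$, and let $s_i$ minimize
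\[
J_i(s)=\langle g_i,s\rangle+\frac{\beta\eta_i}{2}\|s\|^2+\Psi_i(s).
\]
With $S=\sum_i\langle g_i,v_i\rangle+\delta$, we have
\begin{equation}\label{eq:avg1}
\sum_ip_iJ_i(s_i)\le\frac{\Lambda}{\CC_\Lambda}\Big(S+\frac{\beta\Lambda}{2}\sum_i\|v_i\|^2\Big).
\end{equation}
If all $t_i\le1$, then also
\begin{equation}\label{eq:avg2}
\sum_ip_i\Big(J_i(s_i)+\frac{\beta\Lambda}{2}\big(\|v_i-s_i\|^2-\|v_i\|^2\big)\Big)\le\frac{\Lambda}{\CC_\Lambda}S .
\end{equation}
\end{lemma}
\begin{proof}
Strong convexity of $J_i$ gives
\[
J_i(s_i)+\frac{\beta\eta_i}{2}\|s_i-t_iv_i\|^2\le J_i(t_iv_i)=t_i\langle g_i,v_i\rangle+\frac{\beta\eta_it_i^2}{2}\|v_i\|^2+\Psi_i(t_iv_i).
\]
Multiply by $p_i$ and sum, using $p_it_i=\Lambda/\CC_\Lambda$ and $\eta_it_i=\Lambda$. Dropping the square on the left gives \eqref{eq:avg1}. For \eqref{eq:avg2}, use instead the identity
\[
\|s_i-t_iv_i\|^2-t_i^2\|v_i\|^2=t_i\big(\|v_i-s_i\|^2-\|v_i\|^2\big)+(1-t_i)\|s_i\|^2
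\]
and drop its last term.
\end{proof}

\subsection{Proof for RWCP}\label{app:descent}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Write $\mu=\mu_k$, and let $s_i$ minimize \eqref{eq:sub}. If $\Psi\not\equiv0$, take $s_i\in\mathcal M_i(\mu)$, as Proposition~\ref{prop:wellposed} allows. By \eqref{eq:smooth} and $\eta_i\ge L_i$,
\begin{equation}\label{eq:EJ}
E[\mu^{i,s_i}]-E[\mu]\le J_i(s_i)\le J_i(0)=0 .
\end{equation}

Fix $\nu$ of finite energy and $\pi\in\Pi_o(\mu,\nu)$. We apply Lemma~\ref{lem:avg} in $L^2(\pi)$ with
\[
\beta=1,\qquad g_i=g_i[\mu](x),\qquad v_i=y_i-x_i,\qquad\delta=\Psi[\nu]-\Psi[\mu].
\]
If $\Psi\equiv0$, take $\Psi_i\equiv0$; then $s_i=-g_i/\eta_i$ is also the minimizer in $L^2(\pi)$. Otherwise $\mu$ is absolutely continuous, so $\pi$ is induced by a map and $L^2(\pi)=L^2(\mu)$. In that case take $\Psi_i(s)=\Psi[\mu^{i,s}]-\Psi[\mu]$ on $\mathcal M_i(\mu)$, and $+\infty$ elsewhere. Since $t_i\le1/\tau$, Propositions~\ref{prop:wellposed} and~\ref{prop:split} supply the hypotheses.

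In both cases $S=\ell(\pi)$ and $\sum_i\|v_i\|^2=\W^2(\mu,\nu)$. Combining \eqref{eq:EJ} with \eqref{eq:avg1} and taking the infimum over $\nu$ and $\pi$ proves \eqref{eq:descent}.

Next, the pair $(x+s_i(x)e_i,y)$ couples $\mu^{i,s_i}$ with $\nu$, so
\[
\W^2(\mu^{i,s_i},\nu)-\W^2(\mu,\nu)\le\|v_i-s_i\|^2-\|v_i\|^2 .
\]
If $G$ is convex, then $\ell(\pi)\le E[\nu]-E[\mu]$. Now \eqref{eq:EJ} and \eqref{eq:avg2} give \eqref{eq:evi}.
\end{proof}

\subsection{Proof for Accelerated RWCP}\label{app:acc}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
By induction, each $Z_k$ lies in $\TT$ and has $\hat\Psi(Z_k)<\infty$. The update can be written as
\[
X_{k+1}=(1-\theta_k)X_k+(\theta_k-\beta_k)Z_k+\beta_kZ_{k+1}.
\]
This recursion expresses $X_k$ as $\sum_{j\le k}c_{k,j}Z_j$, with coefficients that sum to one. We have $c_{0,0}=1$ and $c_{k,k}=\beta_{k-1}$ for $k\ge1$, so $\beta_k\le c_{k,k}\le1$. Therefore
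\[
c_{k+1,k}=(1-\theta_k)c_{k,k}+\theta_k-\beta_k\ge c_{k,k}-\beta_k\ge0,
\]
and all coefficients are nonnegative by induction. Hence $X_k$ and $Y_k$ lie in $\TT$, and $\hat\Psi$ is finite at both. Define
\[
B_k=\sum_{j\le k}c_{k,j}\hat\Psi(Z_j)\ge\hat\Psi(X_k),\qquad F_k=\hat G(X_k)+B_k .
\]

Put $g=\nabla\hat G(Y_k)$ and $v=Z_*-Z_k$. Let $\Psi_i(s)=\hat\Psi(Z_k+se_i)-\hat\Psi(Z_k)$ when $Z_k+se_i\in\TT$, and $+\infty$ otherwise. Let $J_i$ be as in Lemma~\ref{lem:avg} with $\beta=\beta_k$. The recursion for the coefficients gives
\[
B_{k+1}=(1-\theta_k)B_k+\theta_k\hat\Psi(Z_k)+\beta_k\Psi_{i_k}(s_k).
\]
Since $Y_k$ is injective on a set of full measure, $s_k$ is a.e.\ a Borel function of $Y_k$. We may therefore apply \eqref{eq:smooth} at $\Law Y_k$ to the displacement $\beta_ks_k$. Together with the last display, this yields
\[
F_{k+1}\le\hat G(Y_k)+(1-\theta_k)B_k+\theta_k\hat\Psi(Z_k)+\beta_kJ_{i_k}(s_k).
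\]
By Proposition~\ref{prop:tri}, inequality \eqref{eq:avg2} holds with $\delta=\hat\Psi(Z_*)-\hat\Psi(Z_k)$. Multiplying it by $\beta_k$, we obtain
\[
\EE_k\Big[F_{k+1}+\frac{\beta_k^2\Lambda}{2}\big(\|Z_{k+1}-Z_*\|^2-\|v\|^2\big)\Big]\le\hat G(Y_k)+\theta_k\langle g,v\rangle+(1-\theta_k)B_k+\theta_k\hat\Psi(Z_*).
\]
Finally, $Y_k+\theta_kv=(1-\theta_k)X_k+\theta_kZ_*$. Convexity of $\hat G$ gives
\[
\hat G(Y_k)+\theta_k\langle g,v\rangle\le\hat G(Y_k+\theta_kv)\le(1-\theta_k)\hat G(X_k)+\theta_k\hat G(Z_*).
\]
So the conditional expectation above is at most $(1-\theta_k)F_k+\theta_kE_*$. Subtract $E_*$ and divide by $\beta_k^2$.
\end{proof}

\section{Proofs of Auxiliary Results}

We use the one-dimensional change of variables formula in the following form. Let $r\,dx$ be a probability measure on $\R$, and let $f$ be nondecreasing and finite $r\,dx$-a.e.
\begin{itemize}
\item[(CV)] The measure $f_\#(r\,dx)$ is absolutely continuous if and only if $f'>0$ holds $r\,dx$-a.e. In that case its density at $f(x)$ is $r(x)/f'(x)$ for $r\,dx$-a.e.\ $x$.
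\end{itemize}
This follows from \cite[Lemma 5.5.3]{AGS08}, because $f$ is injective on $\{f'>0\}$ and maps $\{f'=0\}$ to a null set.

Let $\mu=\rho\,dx$ and $s\in\mathcal M_i(\mu)$, and let $f$ be a monotone version of $x_i+s$. Apply (CV) on each line parallel to $e_i$. We find that $\mu^{i,s}$ is absolutely continuous exactly when $\partial_if>0$ holds $\mu$-a.e., and in that case
\begin{equation}\label{eq:cv}
\Psi[\mu^{i,s}]=\int\psi(\log\rho-\log\partial_if)\,d\mu .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:wellposed}}\label{app:wellposed}

\begin{proof}
The set $\mathcal M_i(\mu)$ is convex. It is closed, since we can pass to an a.e.\ convergent subsequence and take the upper limit of the monotone versions. The function $a\mapsto\psi(z-\log a)$ is convex, so \eqref{eq:cv} gives convexity of $s\mapsto\Psi[\mu^{i,s}]$ on $\mathcal M_i(\mu)$. This functional is lower semicontinuous because $s\mapsto\mu^{i,s}$ is $1$-Lipschitz. Hence $J_i$ has a unique minimizer in $\mathcal M_i(\mu)$.

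It remains to show that each $s\in L^2(\mu)$ can be replaced by an element of $\mathcal M_i(\mu)$ that produces the same measure and has no larger $J_i$. Let $\mu^y$ be the conditional law of $x_i$ given $x_{-i}=y$. It has no atoms. For $f\in L^2(\mu)$, let $f^\uparrow(\cdot,y)$ be the nondecreasing function that has the same law as $f(\cdot,y)$ under $\mu^y$. It is a conditional quantile function composed with a conditional distribution function, so it is jointly measurable.

Put $h=x_i-g_i[\mu]/\eta_i$. We claim that $h=h^\uparrow$ a.e. Define
\[
u(x)=\mu^y\{r:h(r,y)<h(x)\}+\mu^y\{r\le x_i:h(r,y)=h(x)\},\qquad y=x_{-i}.
\]
Under $\mu^y$, the variable $u$ is uniform and $h$ equals its own quantile function evaluated at $u$. Let $\xi(x)$ be the $u(x)$-quantile of $\mu^y$. Then $\mu^{i,\xi-x_i}=\mu$, and $(h,\xi)$ is a monotone coupling on each line. By \eqref{eq:smooth}, $\eta_i\ge L_i$ and $\|\xi\|_\mu=\|x_i\|_\mu$,
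\[
0\le\langle g_i[\mu],\xi-x_i\rangle_\mu+\frac{\eta_i}{2}\|\xi-x_i\|_\mu^2=\eta_i\langle h,x_i-\xi\rangle_\mu .
\]
On the real line, the monotone coupling is the unique maximizer of the correlation. Hence $(h,x_i)$ is also the monotone coupling on almost every line, which proves the claim.

Now put $f=x_i+s$. Up to a constant, $J_i(s)=\frac{\eta_i}{2}\|f-h\|_\mu^2+\Psi[\mu^{i,s}]$. Replacing $f$ by $f^\uparrow$ leaves the measure unchanged. Since $h=h^\uparrow$, it does not increase $\|f-h\|_\mu$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:split} and~\ref{prop:tri}}\label{app:split}

Both statements reduce to the following inequality.

\begin{lemma}[Scalar splitting]\label{lem:scalar}
Let $\psi$ satisfy \eqref{eq:psi}. For all $z\in\R$, $a_i>0$ and $t_i\in(0,1/\tau]$,
\[
\sum_{i=1}^d\frac{\psi\big(z-\log(1-t_i+t_ia_i)\big)-\psi(z)}{t_i}\le\psi\Big(z-\sum_{i=1}^d\log a_i\Big)-\psi(z).
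\]
\end{lemma}

\begin{proof}
Replacing $\psi$ by $(\psi(z+\cdot)-\psi(z))/\psi'(z)$, we may assume $z=0$, $\psi(0)=0$ and $\psi'(0)=1$. Each summand is a difference quotient of the convex function $a\mapsto\psi(-\log a)$, so it is nondecreasing in $t_i$. We may thus take $t_i=t:=1/\tau$ for all $i$. If $q=0$, the claim is then an identity.

Let $q>0$. By \eqref{eq:psi}, $\psi(y)\ge y$ for all $y$. For $y\ge0$ we also have $\psi'(y)\le e^{qy}$ and $\psi'(-y)\ge e^{-qy}$. Put
\[
h(a)=\frac1t\,\psi\big(-\log(1-t+ta)\big),\qquad A=\sum_{a_i\le1}h(a_i),\qquad B=\sum_{a_i>1}\log a_i .
\]

\medskip\noindent\textbf{Step 1: contracted coordinates.}
Let $a\le1$. Since $(1+q)t\le\frac14$, Bernoulli's inequality gives
\[
(1-t+ta)^{1+q}\ge1-\frac{1-a}{4}\ge\max\Big\{a,\frac34\Big\}.
\]
Hence $0\le-h'(a)\le(1-t+ta)^{-1-q}\le\min\{1/a,4/3\}$. Integrating from $a$ to $1$ yields $0\le h(a)\le\min\{-\log a,4/3\}$. Therefore
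\begin{equation}\label{eq:A}
A\ge0,\qquad A-B\le-\sum_i\log a_i,\qquad A\le\tfrac43(d-1)\ \text{ if some }a_i>1 .
\end{equation}

\medskip\noindent\textbf{Step 2: expanded coordinates.}
For $b\ge0$, define
\[
\omega(b)=-\psi(-b),\qquad\lambda(b)=\log(1-t+te^b),\qquad\kappa(b)=-h(e^b)=\frac{\omega(\lambda(b))}{t}.
\]
The function $\omega$ is concave and increasing, with $(1-e^{-qb})/q\le\omega(b)\le b$. The function $\lambda$ is convex and increasing, with $0\le\lambda(b)\le b$. Suppose some $a_i>1$. We claim that
\begin{equation}\label{eq:Phi}
\kappa(b)\ge\Phi(b):=\min\{b,\,A+\omega(b)\}\qquad\text{for all }b\ge0 .
\end{equation}

From $\kappa'(b)=\omega'(\lambda(b))e^{b-\lambda(b)}$ we obtain the two bounds
\begin{equation}\label{eq:kprime}
\kappa'(b)\ge e^{b-(1+q)\lambda(b)},\qquad\kappa'(b)\ge\omega'(b).
\end{equation}
Let $\lambda_1=(\log2)/q$, and define $b_1$ by $\lambda(b_1)=\lambda_1$. Then
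\[
e^{b_1-\lambda_1}=1+(\tau-1)(1-e^{-\lambda_1}).
\]
We have $(1+q/\log2)^{-1}\le1-e^{-\lambda_1}\le\lambda_1$ and $\tau-1\ge1+q/\log2$. With $w=\tau/q=4/q+4d$, it follows that
\begin{equation}\label{eq:b1}
2\le e^{b_1-\lambda_1}\le1+w\log2 .
\end{equation}

The concave function $b-(1+q)\lambda(b)$ vanishes at $0$. It is nonnegative at $b_1$ by the left inequality in \eqref{eq:b1}. So the first bound in \eqref{eq:kprime} gives $\kappa'\ge1$ on $[0,b_1]$, and \eqref{eq:Phi} holds on that interval.

The tangent bound $\log x\le\log6+x/6-1$ shows that $\log(1+w\log2)\le1+w/8$. Thus $b_1\le\lambda_1+1+w/8$. Also $\kappa(b_1)\ge\tau(1-e^{-q\lambda_1})/q=w/2$. For $b\ge b_1$, the second bound in \eqref{eq:kprime} now gives
\[
\kappa(b)-\omega(b)\ge\kappa(b_1)-b_1\ge\frac{3w}{8}-\frac{\log2}{q}-1\ge\frac{3d}{2}-1\ge\frac43(d-1)\ge A .
\]
This proves \eqref{eq:Phi}.

\medskip\noindent\textbf{Step 3: summation.}
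The function $\Phi$ is concave on $[0,\infty)$ and $\Phi(0)=0$, so it is subadditive. Hence $\sum_{a_i>1}\kappa(\log a_i)\ge\Phi(B)$; this is also true when the sum is empty. We conclude from \eqref{eq:A}, $\psi(y)\ge y$ and the monotonicity of $\psi$ that
\[
\sum_ih(a_i)\le A-\Phi(B)=\max\{A-B,\,\psi(-B)\}\le\psi(A-B)\le\psi\Big(-\sum_i\log a_i\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Both measures have densities, say $\rho$ and $\rho_\nu$. By Brenier's theorem, $\Id+v=\nabla\varphi$ with $\varphi$ convex, and $\mu$ is concentrated on the interior of the domain of $\varphi$. Let $Q(x)$ be the Alexandrov Hessian of $\varphi$. McCann's change of variables theorem \cite[Section 4]{M97} states that, $\mu$-a.e., $Q$ is symmetric positive definite and $\rho=(\rho_\nu\circ\nabla\varphi)\det Q$. Hadamard's inequality $\det Q\le\prod_iQ_{ii}$ and the monotonicity of $\psi$ give
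\[
\Psi[\nu]=\int\psi(\log\rho-\log\det Q)\,d\mu\ge\int\psi\Big(\log\rho-\sum_i\log Q_{ii}\Big)d\mu .
\]

On each line parallel to $e_i$, the right derivative of $\varphi$ is nondecreasing. We extend it by $-\infty$ to the left of the domain and by $+\infty$ to the right. Its derivative along the line equals $Q_{ii}$ a.e.\ in the domain. Since $t_i\le1$, it follows that $t_iv_i\in\mathcal M_i(\mu)$, and \eqref{eq:cv} gives
\[
\Psi[\mu^{i,t_iv_i}]=\int\psi\big(\log\rho-\log(1-t_i+t_iQ_{ii})\big)\,d\mu .
\]
These integrands have integrable negative parts. Apply Lemma~\ref{lem:scalar} with $z=\log\rho$ and $a_i=Q_{ii}$, and integrate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tri}]
We show by induction on $j$ that $(Z_1,\dots,Z_j)$ has an absolutely continuous law if and only if $\partial_iZ_i>0$ a.e.\ for all $i\le j$. We also show that this map of $(u_1,\dots,u_j)$ is then injective on a set of full measure, and that its law has density $1/\prod_{i\le j}\partial_iZ_i$ at the image point.

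Either condition for $j$ implies the same condition for $j-1$. So we may assume that $(Z_1,\dots,Z_{j-1})$ has a density and determines $(u_1,\dots,u_{j-1})$. The conditional law of $Z_j$ is then the image of the uniform law under the nondecreasing function $Z_j(u_1,\dots,u_{j-1},\cdot)$. Applying (CV) to this function completes the induction.

Consequently,
\[
\hat\Psi(Z)=\int_{(0,1)^d}\psi\Big(-\sum_i\log\partial_iZ_i\Big)\,du
\]
if all $\partial_iZ_i>0$ a.e., and $\hat\Psi(Z)=+\infty$ otherwise. The integrand is convex in $(\partial_iZ_i)_i$, so $\hat\Psi$ is convex. Lower semicontinuity is inherited from $\Psi$. The splitting inequality follows by integrating Lemma~\ref{lem:scalar} with $z=-\sum_i\log\partial_iZ_i$ and $a_i=\partial_i(Z_i+v_i)/\partial_iZ_i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decrement}}\label{app:decrement}

\begin{proof}
\textbf{(a)} Let $g=\gw G[\mu]$. Completing the square gives $\DD_\Lambda[\mu]\le\|g\|_\mu^2$. For $\chi\in C_c^\infty$ and large $\Lambda$, the map $\Id-\nabla\chi/\Lambda$ is the gradient of a convex function and hence is optimal. So $\DD_\Lambda[\mu]\ge2\langle g,\nabla\chi\rangle_\mu-\|\nabla\chi\|_\mu^2$ for large $\Lambda$. Now let $\nabla\chi\to g$.

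\medskip\noindent\textbf{(b)} Strong convexity gives $\ell(\pi)+\frac m2\W^2(\mu,\nu)\le E[\nu]-E[\mu]$. Take the infimum over $\nu$.

\medskip\noindent\textbf{(c)} We use Ekeland's principle in the manner of \cite{DIL21}. Let $r=\sigma/(2\Lambda)$. For every $\nu$ in the closed ball of radius $r$ about $\mu$, and $\pi\in\Pi_o(\mu,\nu)$,
\begin{equation}\label{eq:ball}
E[\mu]-E[\nu]\le-\ell(\pi)+\frac\Lambda2\W^2(\mu,\nu)\le\frac{\DD_\Lambda[\mu]}{2\Lambda}+\Lambda r^2<\frac{\sigma^2}{2\Lambda}=\sigma r .
\end{equation}
The ball is complete, and $E$ is lower semicontinuous and bounded below. Ekeland's principle gives a point $\hat\mu$ of the ball that minimizes $E+\sigma\W(\cdot,\hat\mu)$ over the ball and satisfies $E[\hat\mu]+\sigma\W(\mu,\hat\mu)\le E[\mu]$. By \eqref{eq:ball}, $\W(\mu,\hat\mu)<r$. So $\hat\mu$ is an interior point, and $|\partial E|[\hat\mu]\le\sigma$.

\medskip\noindent\textbf{(d)} By \eqref{eq:ball} and the PL condition at $\hat\mu$,
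\[
E[\mu]-E_*\le\frac{\sigma^2}{2\Lambda}+\frac{\sigma^2}{2m}\le\frac{\sigma^2}{m}.
\]
Let $\sigma^2\downarrow2\DD_\Lambda[\mu]$.
\end{proof}

\section{Details for Example 3}\label{app:pl}

We need the Eyring--Kramers bound of Menz and Schlichting \cite[Corollary 2.17]{MS14}, in the following special case. Let $V\in C^3(\R^2)$ be an even Morse function. Suppose that $V$ and $\nabla^2V$ are bounded below, and that $\liminf_{|x|\to\infty}(|\nabla V|^2-\operatorname{tr}\nabla^2V)/|x|^2>0$. Suppose also that $V$ has exactly two local minima $\pm x_*$, whose unique communicating saddle is the origin, and that $V(0)=0$. Put
\[
N=\int e^{-V/\varepsilon}dx,\qquad\gamma=N^{-1}e^{-V/\varepsilon}dx .
\]
Then $\KL(\mu\,|\,\gamma)\le\frac1{2\alpha}\int|\nabla\log\frac{d\mu}{d\gamma}|^2d\mu$ holds with a constant $\alpha$ such that
\begin{equation}\label{eq:EK}
\frac2\alpha\le(1+o(1))\,\frac N2\,\frac{\sqrt{|\det\nabla^2V(0)|}}{|\lambda^-|}\qquad(\varepsilon\to0),
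\end{equation}
where $\lambda^-$ is the negative eigenvalue of $\nabla^2V(0)$.

\begin{proof}[Proof of Proposition~\ref{prop:pl}]
\textbf{Step 1: smoothness.} Put $w=|x|^2$ and $a(w)=M(1+w)^{-1/M}$. Then $|a'|\le(1+w)^{-1}$ and $|a''|\le\frac32(1+w)^{-2}$. Direct differentiation gives
\[
\partial_{ii}V=1-6x_1x_2a'-4x_i^2x_1x_2a'',\qquad\partial_{12}V=-a-2wa'-4x_1^2x_2^2a'' .
\]
Using $|x_1x_2|\le w/2$, we get $|\partial_{ii}V|\le7$ and $|\partial_{12}V|\le M+4$. Hence $\|\nabla^2V\|\le M+11$, and the claims about $G$ follow.

\medskip\noindent\textbf{Step 2: the PL constant.} With polar angle $\vartheta$, we have $V=\frac w2(1-a(w)\sin2\vartheta)$. The function
\[
(wa)'=(1+w)^{-1/M}\Big(M-\frac{w}{1+w}\Big)
\]
has negative derivative and decreases from $M$ to $0$. A critical point other than the origin must therefore satisfy $\sin2\vartheta=1$ and $(wa)'=1$. This gives exactly two points $\pm x_*$. At these points the Hessian in $(w,\vartheta)$ is diagonal, with positive entries $-(wa)''/2$ and $2wa$. So they are nondegenerate minima.

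The origin is a saddle with eigenvalues $1\pm M$. We have $V\le0$ on the segment joining the two minima, and $V\ge|x|^2/2$ on the line $x_1=-x_2$ that separates them. Thus the origin is their communicating saddle. Finally, $\nabla V=x+o(|x|)$ at infinity.

So \eqref{eq:EK} applies. Its last fraction equals $\sqrt{(M+1)/(M-1)}\le\sqrt3$, whence $\alpha\ge1/N$ for small $\varepsilon$. We have $E-E_*=\varepsilon\KL(\cdot\,|\,\gamma)$, and $|\partial E|^2$ equals $\varepsilon^2$ times the relative Fisher information \cite[Section 10.4]{AGS08}. Hence $E$ is $m$-PL with $m=\varepsilon/N$. Since $\min V<0$, this number tends to $0$ with $\varepsilon$.

\medskip\noindent\textbf{Step 3: coordinate moves.} Let $f=1+\frac12\sign x_1$ and $\mu_0=f\gamma$. This is a probability measure because $\gamma$ is even. Pinsker's inequality gives $\Delta\ge\varepsilon/8$.

Let $\bar f$ be the conditional expectation of $f$ given $x_{-i}$ under $\gamma$. A move along $e_i$ preserves the law of $x_{-i}$, so $\KL(\mu_1\,|\,\gamma)\ge\int\bar f\log\bar f\,d\gamma$. Using $\log y\le y-1$ and $\bar f\ge\frac12$, we find
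\[
\frac{E[\mu_0]-E[\mu_1]}{\varepsilon}\le\int f\log\frac{f}{\bar f}\,d\gamma\le\int\frac{(f-\bar f)^2}{\bar f}\,d\gamma\le2\int(f-\bar f)^2\,d\gamma .
\]
For $i=2$ the right side is zero. For $i=1$, $\bar f$ is the best $L^2(\gamma)$ approximation of $f$ by a function of $x_2$. Comparing it with $1+\frac12\sign x_2$ bounds the right side by $2\gamma\{x_1x_2<0\}$.

On $\{x_1x_2<0\}$ we have $V\ge|x|^2/2$. Substituting $x=\sqrt\varepsilon z$ and using dominated convergence,
\[
\frac{\gamma\{x_1x_2<0\}}{m}\longrightarrow\int_{z_1z_2<0}e^{-|z|^2/2-M|z_1z_2|}\,dz=2\int_0^{\pi/2}\frac{d\vartheta}{1+M\sin2\vartheta}\le\frac{\pi\log(1+M)}{M}.
\]
The last step uses $\sin2\vartheta\ge4\vartheta/\pi$ on $[0,\pi/4]$. Therefore
\[
\frac{E[\mu_0]-E[\mu_1]}{\Delta}\le16\,\gamma\{x_1x_2<0\}\le(16\pi+o(1))\,\frac{\log(1+M)}{M}\,m .
\]
Since $16\pi<51$, the proposition follows.
\end{proof}

\end{document}
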